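# The Reliability Limit of Transmit-Only Sensor Networks under Selection Macro-Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmit-only sensor cannot learn that a packet was lost, so the network must obtain reliability by deploying more cluster-heads. We determine how much reliability a large density $\mu$ of cluster-heads provides. We assume non-slotted Poisson traffic, single antennas, independent Rayleigh block fading, positive noise, and a bounded attenuation function with a power-law tail. Cluster-heads decode separately, and the sink relies on the one that is best for the realized channel state.

For packets of a fixed rate $R$, the smallest loss probability over all codes, block lengths, decoders and stationary placements is
$$\exp\Big(-\frac{1+o(1)}{R}\,\log\mu\,\log\log\mu\Big),\qquad \mu\to\infty .$$
This exponent is attained by cluster-heads that demodulate one packet at a time, treat interference as noise, and ignore most packets at random. In this regime, neither multi-user detection nor interference alignment improves the leading term.

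## I. Introduction

Błaszczyszyn and Radunović [1] studied networks in which cheap sensors transmit blindly and a few expensive cluster-heads collect their packets. They modeled a cluster-head as an Erlang loss system with interference and optimized its packet admission policy. Their aim was to find the number of cluster-heads needed for a required quality of transport. They bounded this number by crediting each packet to one cluster-head, while noting that another one may receive a packet that the first has lost.

This leaves two questions. How reliable does the network become when every cluster-head has a chance to receive every packet? How much is lost by using such simple receivers?

We answer both for a large density $\mu$ of cluster-heads, under the assumptions of Section II. The optimal loss probability at rate $R$ is $\mu^{-(1+o(1))(\log\log\mu)/R}$, which is only slightly smaller than any fixed power of $\mu$. The Erlang receivers of [1] reach it with a suitably randomized admission policy. No code or decoder has a better leading term, as long as the cluster-heads decode separately and one is selected on the basis of the channel state.

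For Erlang receivers the explanation is short. If $k$ other packets are sent at almost the same place and time as a given one, its chance of success at each cluster-head is multiplied by about $e^{-Rk}$. Hence $k\approx(\log\mu)/R$ packets defeat all the cluster-heads together, and such a group occurs with probability about $e^{-k\log k}$.

The main work is to show that the same group defeats every code. Codewords need not resemble Gaussian noise. Moreover, the best of $\mu$ cluster-heads sees very atypical fading, under which the interferers may align or leave part of the band free.

*Related work.* Closed-form estimates of macro-diversity gains are given in [2], [3]. For instance, [3, Theorem 2] treats the outcomes at different receivers as independent and obtains, for pure power-law attenuation, a loss of the form $e^{-c\mu}$. Haenggi [4] showed that correlated interference destroys exponential decay for co-located antennas under an SIR rule; this is the closest precedent for the mechanism above. Slotted collision models with several receivers are analyzed in [5], [6]. All these works fix a reception rule. Baccelli, El Gamal and Tse [7] optimize the decoder, but for Gaussian or multiple-access-capacity-achieving codes, and they note that lattice codes can do better. For opportunistic alignment see [8].

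Our converse uses the optimality conditions of rate-distortion theory [10] and the Fisher information approach to the central limit theorem [11] (see [12] for high dimensions). It also uses the idea of removing correlations by conditioning on a few coordinates [13], [14], and a scaling in the manner of Barthe and Forster [15], [16].

Section II gives the assumptions, Section III the results, and Section IV some comments. The proof of the converse is in the Appendix.

## II. System assumptions

### A. Events and traffic

We use the Poisson rain model of [1]. Locations and starting times of packets form a Poisson process on $\mathbb R^2\times\mathbb R$ with intensity $\lambda>0$. Each packet lasts for time $B$. The *typical packet* is an additional one, sent from the origin at time $0$.

### B. Reception

The emission power is $1$ and the noise power is $W>0$. A packet sent from $x$ reaches a cluster-head at $z$ with amplitude gain $\sqrt{\ell(z-x)}\,h$. The coefficients $h$ are standard complex Gaussian, constant during a packet, and independent over all pairs of packets and cluster-heads.

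The attenuation $\ell$ is a function of the distance $r$. For some $\beta>2$ we assume that
$$c(1+r)^{-\beta}\le \ell(r)\le C(1+r)^{-\beta},\qquad \log\ell\ \text{ is Lipschitz in }\log(1+r).\tag{2.1}$$
Examples are $(1+r)^{-\beta}$, $\min(1,r^{-\beta})$ and $(1+r^2)^{-\beta/2}$. Throughout, $c$ and $C$ denote positive constants that may change from line to line, and logarithms are natural.

### C. Synchronization and decoding

*Erlang cluster-heads* are those of [1]. An idle one may lock on an arriving packet, as decided by its admission policy, and is then busy for time $B$. It receives the packet if the SINR, with the interference averaged over the packet, is at least $\gamma$.

*General schemes* are described at the level of signals. There are $n$ complex samples per time $B$, each with independent circular Gaussian noise of variance $W$. A packet occupies the $n$ samples that follow its start. A *code of rate $R$* is any probability law on codebooks of $\lceil e^{nR}\rceil$ words in $\mathbb C^n$, each of energy at most $n$. Every packet independently draws a codebook and a uniform message. This covers a common codebook, lattice codes, random spreading, hopping, random power levels, and repetition within the time $B$.

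The *state* consists of all locations, starting times, codebooks and fading coefficients. A cluster-head knows the state and its own entire received signal, and may use any decoder. Let $e_z$ be the least error probability for the typical message at the cluster-head $z$, conditionally on the state.

### D. Cluster-head placement

A *placement* is any stationary point process of intensity $\mu$, independent of the traffic. This includes the triangular grid of [1] with a random shift.

### E. Design goals and performance metrics

Let $\varepsilon_{E}(\mu,\gamma)$ be the probability that no Erlang cluster-head receives the typical packet, minimized over placements and admission policies. For general schemes the sink relies on the best cluster-head for the given state, so we define
$$\varepsilon^*(\mu,R)=\inf\ \mathbf E\big[\inf_z e_z\big].$$
The outer infimum is over all $n$, all codes of rate $R$ and all placements.

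## III. Analysis

We write $L=\log\mu$. The parameters $\lambda,B,W,\ell,R$ stay fixed as $\mu\to\infty$.

**Theorem 3.1.** *Under the assumptions of Section II, let $R>0$ and $\gamma=e^R-1$. Then*
$$\log\frac1{\varepsilon^*(\mu,R)}\ \sim\ \log\frac1{\varepsilon_E(\mu,\gamma)}\ \sim\ \frac{\log\mu\,\log\log\mu}{R}.$$

### A. Optimizing the admission policy

The *diluted policy* declares a packet admissible with probability $p=1/L$ if its received power is at least $\gamma W$, and never otherwise. These random choices are independent over packets and cluster-heads. An idle cluster-head locks on any admissible packet.

**Proposition 3.2.** *Let $R=\log(1+\gamma)$. With a Poisson placement and the diluted policy, the loss probability of Erlang cluster-heads is at most $\exp(-R^{-1}L\log L+O(L))$.*

*Proof.* Let $\Psi$ be the locations of the other packets that start in $(-B,B)$. It is a Poisson process of intensity $2\lambda B$. A cluster-head at $z$ succeeds if the typical packet is admissible, no packet of $\Psi$ is admissible, and the SINR is at least $\gamma$ when all of $\Psi$ interferes throughout. Given $\Psi$, these events are independent over cluster-heads, with probabilities
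$$q(z)=p\,e^{-\gamma W/\ell(z)}\prod_{x\in\Psi}\mathbf E\Big[e^{-\gamma|h|^2\ell(z-x)/\ell(z)}\big(1-p\mathbf 1\{|h|^2\ell(z-x)\ge\gamma W\}\big)\Big].$$
The two factors in the expectation decrease in $|h|^2$, so they are positively correlated. For $p\le1/2$ this gives $q(z)\ge p\exp\big(-\gamma W/\ell(z)-\sum_{x\in\Psi} f(z,x)\big)$, where
$$f(z,x)=\log\Big(1+\gamma\frac{\ell(z-x)}{\ell(z)}\Big)+2p\,e^{-\gamma W/\ell(z-x)} .$$
The loss probability is at most $\mathbf E\exp(-\mu\int q)$.

Put $r_*=L^{1/\beta}$. Let $w$ be the probability measure with density $(2\pi|z|^2\log r_*)^{-1}$ on $1\le|z|\le r_*$, and let $\psi(x)=\int f(z,x)\,w(dz)$. This density is at most $1$ for large $\mu$, so Jensen's inequality gives
$$\log\Big(\mu\int q\Big)\ge L-\frac{CL}{\log L}-\sum_{x\in\Psi}\psi(x).\tag{3.1}$$
We claim that, with $a=1+|x|$,
$$\psi(x)\log r_*\le R\log^+(r_*/a)+C\min\{1,(r_*/a)^\beta\}.\tag{3.2}$$
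The second term of $f$ is at most $Cp\,\ell(z-x)$, and $p\log r_*\le1$, so the last term of (3.2) covers it. We integrate the first term of $f$ against $dz/(2\pi|z|^2)$, using (2.1).

- If $|x|\ge2r_*$, the integrand is at most $C(|z|/|x|)^\beta$, and the integral is at most $C(r_*/a)^\beta$.
- If $|x|<2r_*$, then on $|z|\ge2a$ the integrand is at most $R+Ca/|z|$. This region contributes at most $R\log^+(r_*/a)+C$.
- On the remaining region $1\le|z|\le2a$, the integrand is bounded when $|x|<1$. When $|x|\ge1$ it is at most $\log(1+C|z|^\beta/|z-x|^\beta)$, whose integral over $|z|\le4|x|$ is a finite constant by scaling.

This proves (3.2). With $\theta=(\log L)/R$, it implies $e^{\theta\psi(x)}-1\le C(r_*/a)^\beta$. Since $\beta>2$, the Laplace functional of $\Psi$ gives $\mathbf E\,e^{\theta\sum\psi(x)}\le e^{CL}$.

By (3.1), $\mu\int q\ge L^2$ unless $\sum\psi(x)>L-C'L/\log L$. By Markov's inequality the latter event has probability at most $e^{-\theta L+O(L)}$. Adding $e^{-L^2}$ completes the proof. ∎

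For a homogeneous network, the naive and the throughput-optimal policies of [1] admit exactly the packets sent from a disc around the cluster-head. Such policies make neighboring cluster-heads lock on the same packet.

**Proposition 3.3.** *Fix $r_0$. If all Erlang cluster-heads admit exactly the packets sent within a distance $r\le r_0$, then for any placement and large $\mu$ the loss probability is at least $c\mu^{-2}$.*

*Proof.* Let $a=1/(4\pi r_0\mu)$. Suppose that exactly one packet starts within distance $2r_0$ of the origin during $(-2B,0)$, and that it starts within distance $a$ during $(-B,0)$. This has probability at least $ca^2$. Every cluster-head with $|z|\le r-a$ locks on that packet and is busy at time $0$. Those with $|z|>r$ ignore the typical packet. The remaining annulus contains at most $1/2$ cluster-head on average, so it is empty with probability at least $1/2$. ∎

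### B. Optimizing the code and the decoder

The following converse holds for every block length. It is proved in the Appendix.

**Proposition 3.4.** *Under the assumptions of Section II, $\varepsilon^*(\mu,R)\ge\exp\big(-(1+o(1))R^{-1}L\log L\big)$.*

*Proof of Theorem 3.1.* We first show that
$$\varepsilon^*(\mu,R')\le\varepsilon_E(\mu,\gamma')\quad\text{whenever }R'<\log(1+\gamma').\tag{3.3}$$
Take independent codewords, uniform on the sphere of energy $n$. Given the locations, starting times and fading, the energy per sample of noise plus interference converges in probability, as $n\to\infty$, to the denominator of the SINR.

For such codebooks, minimum-distance decoding has vanishing error probability at all rates below $\log(1+\mathrm{SINR})$, whatever the law of the independent additive disturbance [9]. Hence $e_z\to0$ in probability at any location where an Erlang cluster-head succeeds. Dominated convergence gives (3.3).

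Now apply (3.3) with Proposition 3.2 and $\gamma'\downarrow\gamma$ to bound $\varepsilon^*$ from above. Apply it with Proposition 3.4 and $R'\uparrow R$ to bound $\varepsilon_E$ from below. The other two bounds are the propositions themselves. ∎

### C. Optimizing the network cost

With the traffic fixed, the cost that remains to be minimized is proportional to $\mu$. Inverting Theorem 3.1 gives the following.

**Corollary 3.5.** *Under the same assumptions, the least density $\mu(\varepsilon)$ that achieves loss $\varepsilon$, with general schemes or with Erlang cluster-heads, satisfies*
$$\log\mu(\varepsilon)\sim\frac{R\,\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\varepsilon\to0 .$$

An exponential loss law would require only $\mu=O(\log(1/\varepsilon))$. The true requirement exceeds every power of $\log(1/\varepsilon)$.

## IV. Implementation issues and concluding remarks

The diluted policy needs only a power threshold and a random number generator. It uses no locations and no communication between cluster-heads.

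Theorem 3.1 identifies the leading term of the exponent. The convergence may be slow, and better receivers may well be valuable at moderate densities.

The converse allows any processing at each cluster-head, but it assumes that the selection among them depends on the state alone. It does not cover selection based on the received samples, exchange of decoded packets, or joint processing of signals. Nor does it cover the unbounded attenuation used in the numerical examples of [1]. These cases remain open.

## Appendix: Mathematical modeling

Fix $\eta\in(0,1/100)$ and put
$$k=\lceil(1+10\eta)L/R\rceil,\quad m=\lceil\eta k\rceil,\quad\kappa=\sqrt{\log k},\quad T=e^{4\kappa}=k^{o(1)} .$$
We assume that $\mu$ is large. All estimates are uniform in $n$, the code and the locations, but may depend on $\eta$.

Cut time into blocks of $\lceil\eta n\rceil$ sampling periods. The packets that start in the block of the typical packet occupy a common window of $d/2\le(1+\eta)n$ samples. The *label* $s$ of such a packet consists of its codebook and the position of its first sample in the block. These labels, including the typical one, are i.i.d. with some law $\pi$. Until Subsection E we assume that $\pi$ has finite support.

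Identify the window with $\mathbb R^d$, scaled so that the noise is standard Gaussian. A transmitted signal then satisfies $|X|^2\le d/W$. Complex numbers act on $\mathbb R^d$ as real matrices, and $J$ denotes the action of $i$. For matrices we put $\|S\|^2=\operatorname{tr}(SS^\top)/d$.

Let $\mathsf g$ be the law of a fading coefficient. Under $\mathsf g$, the vector $x(h)=\sqrt2(\operatorname{Re}h,\operatorname{Im}h)$ is standard Gaussian in $\mathbb R^2$. For any random $h$ with $\mathbf E[xx^\top]=M$ and any $K\succeq0$, the matrix $\mathbf E[hKh^\top]$ depends only on $K$ and $M$. We denote it by $K[M]$. It is linear and increasing in $M$, and $K[I]=(K+JKJ^\top)/2$ commutes with $J$. Finally, put
$$\varphi(M)=\tfrac12(\operatorname{tr}M-2-\log\det M)\ge0,\qquad\bar h=h\,\mathbf 1\{|h|^2\le\log k\}.$$

We use the variational inequality $D(P\|P')\ge\mathbf E_PF-\log\mathbf E_{P'}e^F$ for relative entropy several times.

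### A. Sums of subgaussian vectors

Call $\xi$ *$\alpha$-subgaussian* if $\mathbf Ee^{\langle v,\xi\rangle}\le e^{\alpha|v|^2/2}$ for all $v$. Then $\xi$ is centered and $\operatorname{Cov}\xi\preceq\alpha I$. We need a central limit estimate that is uniform per coordinate, and we include a proof.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ be independent and $\alpha$-subgaussian, and let $V\ge\max(1,N\alpha)$. Let $G$ be an independent standard Gaussian vector and $Y=G+\sum\xi_i$. The relative entropy of $Y$ from the Gaussian law with the same covariance is at most $CdV^3/\sqrt N$, with $C$ absolute.*

*Proof.* Let $\rho=\mathbf E[G|Y]$, which is minus the score of $Y$. Let $b=\lceil\sqrt N\rceil$. Split the indices into $b$ groups of size at most $b$, and write $G=\sum_{l\le b}G_l$ with independent $G_l\sim\mathcal N(0,I/b)$.

For $i$ in group $l$, set $f_i=\mathbf E[\xi_i\,|\,\xi_i+G_l]$. The rest of $Y$ is independent of $(\xi_i,G_l)$, so $\mathbf E[\xi_i|Y]=\mathbf E[f_i|Y]$. By the variational inequality, a law with mean $f$ has relative entropy at least $|f|^2/(2\alpha)$ from the law of $\xi_i$. Applying this to the posterior law gives
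$$\mathbf E|f_i|^2\le2\alpha\,I(\xi_i;\xi_i+G_l)\le\alpha b\,\mathbf E|\xi_i|^2\le b\alpha^2d .$$

Let $\psi_l=\sum_{i\text{ in group }l}\mathbf E[f_i|G_l]$. It is centered, and $\mathbf E|\psi_l|^2\le b^3\alpha^2d$. The vectors $f_i$ are independent given all the $G_l$, so also $\mathbf E|\sum f_i-\sum\psi_l|^2\le b^3\alpha^2d$.

The standard Gaussian vectors $\sqrt b\,G_l$ and $G$ have correlation $b^{-1/2}$. Conditioning on $G$ therefore multiplies the Hermite component of degree $j$ of $\psi_l$ by $b^{-j/2}$. Thus $\mathbf E[\psi_l|G]$ is a linear function of $G$, plus a term whose $L^2$ norm is at most $1/b$ times that of $\psi_l$. Moreover $\mathbf E[\psi_l|Y]=\mathbf E[\mathbf E[\psi_l|G]\,|\,Y]$.

Substituting into $Y=\rho+\sum\mathbf E[\xi_i|Y]$, we obtain a deterministic matrix $H$ such that
$$Y=H\rho+e,\qquad\mathbf E|e|^2\le4b^3\alpha^2d .$$
Let $S=\operatorname{Cov}Y$ and $F=\mathbf E[eY^\top]$. Since $\mathbf E[\rho Y^\top]=I$, we have $S=H+F$, and hence $S\rho-Y=F\rho-e$. Also $I\preceq S\preceq2VI$, $\ \mathbf E[\rho\rho^\top]\preceq I$, and $\operatorname{tr}(FF^\top)\le2V\,\mathbf E|e|^2$. It follows that
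$$\mathbf E|\rho-S^{-1}Y|^2\le CVN^{3/2}\alpha^2d .$$

The left side is the excess of the Fisher information of $Y$ over that of the matching Gaussian law. If $G$ has variance $t\ge1$, rescaling bounds this excess by $CdV^3/(t^3\sqrt N)$. By de Bruijn's identity, the relative entropy is half the integral of the excess over $t\ge1$. ∎

### B. Side information and a class of labels

We next reveal a little information about each codeword so as to make the remainder subgaussian. We also restrict the labels so that no small subset of them is indispensable for the interference.

**Lemma A.2.** *There are a set $A$ of labels, with conditional law $\nu=\pi(\cdot|A)$, a matrix $\Sigma\succ0$ commuting with $J$, and a finite-valued randomized function $y\in\mathbb R^d$ of $(s,X)$, with the following properties. Put*
$$\xi=\Sigma^{-1/2}(X-y),\qquad K_s=\mathbf E[\xi\xi^\top|s],\qquad Q=k^{-2}\Sigma^{-1}.$$

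*(a) $\pi(A)\ge e^{-3\kappa}$, $\ \sum_s\nu(s)I(X;y|s)\le de^{-\kappa/2}$, and $\operatorname{tr}\Sigma\le Cd$.*

*(b) Given $s\in A$ and $y$, the vector $\xi$ is $T$-subgaussian.*

*(c) $Q+\sum_s\nu(s)K_s[I]=I$, and for every nonempty $A'\subset A$,*
$$\log\det\Big(Q+\sum_{s\in A'}\nu(s)K_s[I]\Big)\ge(\kappa+1)\,d\log\nu(A').$$

*Proof.* Let $D_A=\mathbf E[(X-y)(X-y)^\top|s\in A]$. Over $A$, $\Sigma$ and $y$, minimize
$$\log\det\Sigma+\operatorname{tr}\Sigma^{-1}(k^{-2}I+D_A)+\kappa d\log\frac1{\pi(A)}+T\sum_{s\in A}\pi(s)I(X;y|s).$$

For fixed $A$ and $\Sigma$, each label poses a rate-distortion problem: minimize $I(X;y|s)+\mathbf E[c(X,y)|s]$, where $c(x,y)=|\Sigma^{-1/2}(x-y)|^2/t$ and $t=T\pi(A)$. One may restrict $y$ to the convex hull of the codewords, and there is an optimal output law $q$ with finite support. The resulting value is continuous and coercive in $\Sigma$. So a joint minimizer exists, and it satisfies $\Sigma=k^{-2}I+D_A[I]$. This is the first assertion of (c).

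Let $p_x$ be the law of $X$ given $s$, and let $Z_x=\int e^{-c(x,y)}q(dy)$. The optimality conditions [10] say that
$$\sum_xp_x\,e^{-c(x,y')}/Z_x\le1\quad\text{for all }y',$$
with equality on the support of $q$, and that the posterior law given $y$ is $p_xe^{-c(x,y)}/Z_x$. Taking $y'=y+t\Sigma^{1/2}v/2$ gives $\mathbf E[e^{\langle v,\xi\rangle}|s,y]\le e^{t|v|^2/4}$. This proves (b). It also shows that $y=\mathbf E[X|s,y]$, whence $\operatorname{tr}\Sigma\le Cd$.

Taking all labels and $y=0$ shows that the minimum is at most $Cd$. The first two terms of the objective sum to at least $-2d\log k$. So the last two sum to at most $3d\log k$, which gives the rest of (a).

Finally, replace $A$ by $A'$, keep $y$, and use $\Sigma'=k^{-2}I+D_{A'}[I]$. The last term of the objective does not increase. Minimality therefore gives $\log\det\Sigma'-\log\det\Sigma\ge\kappa d\log\nu(A')$. The matrix in (c) dominates $\nu(A')\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, and (c) follows. ∎

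The next lemma bounds the rate gained by changing the second moments of the fading. The change may depend on the label.

**Lemma A.3.** *There are a set $A_0\subset A$ with $\nu(A_0)\ge\eta/2$ and a matrix $S_*\succ0$ commuting with $J$ such that:*

*(a) for $s\in A_0$, $\ I(X;y|s)=o(d)$ and $\operatorname{tr}(S_*^{-1}K_s)\le(1+\eta)d$;*

*(b) for any $2\times2$ matrices $M_s\succ0$ and any $\Lambda\succeq0$, the matrix $\bar S=Q+\sum\nu(s)K_s[M_s]$ satisfies*
$$\log\det(I+\bar S^{-1}\Lambda)\le(1+\eta)\,d\sum_s\nu(s)\varphi(M_s)+\operatorname{tr}(S_*^{-1}\Lambda).$$

*Proof.* Let $S_*=Q+\sum\nu(s)u_sK_s[I]$, where $u\in(0,1]^A$ minimizes
$$d^{-1}\log\det S_*-(1+\eta)\sum_s\nu(s)\log u_s .$$
Put $\theta_s=u_s\operatorname{tr}(S_*^{-1}K_s)/d$. The first-order conditions give $\theta_s\le1+\eta$, with equality if $u_s<1$. Since $\sum\nu(s)\theta_s\le1$, the labels with $u_s=1$ have mass at least $\eta/(1+\eta)$. Let $A_0$ consist of those among them with $I(X;y|s)\le de^{-\kappa/4}$. Markov's inequality and Lemma A.2(a) give $\nu(A_0)\ge\eta/2$, and (a) holds.

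The function $\log\det(I+S^{-1}\Lambda)$ decreases in $S$. So it suffices to prove (b) with $S_u=Q+\sum\nu(s)u_sK_s[M_s]$ in place of $\bar S$. Concavity of $\log\det$ gives
$$\log\det(S_u+\Lambda)-\log\det S_*\le d\sum_s\nu(s)\theta_s\big(\tfrac12\operatorname{tr}M_s-1\big)+\operatorname{tr}(S_*^{-1}\Lambda).$$

If $M_s$ has eigenvalues $v_s,v_s'$, then for some complex $\omega$ of modulus one,
$$K_s[M_s]=\tfrac12v_s\,\omega K_s\omega^\top+\tfrac12v_s'\,(i\omega)K_s(i\omega)^\top .$$
By the Cauchy–Binet formula, $\det S_u$ is a polynomial with nonnegative coefficients in all the $v_s,v_s'$. Its logarithm is therefore convex in their logarithms. At $v_s=v_s'=1$ the matrix equals $S_*$, and the tangent plane there gives
$$\log\det S_u-\log\det S_*\ge\tfrac12d\sum_s\nu(s)\theta_s\log\det M_s .$$
Subtract the two bounds and use $\theta_s\le1+\eta$. ∎

### C. Atypical fading

Consider a batch of $N\in\{m,k\}$ packets whose labels $s_i$ are i.i.d. with law $\nu$. Their fading coefficients $h_i$ may depend on each other and on the labels. Let $\Delta$ be the relative entropy of the joint law of the pairs $(s_i,h_i)$ from $(\nu\otimes\mathsf g)^N$. Messages and side information are drawn independently given the labels. Put
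$$\Gamma_i=\operatorname{Cov}(\xi_i|s_i,y_i),\qquad\hat S=Q+\frac1N\sum_i\bar h_i\Gamma_i\bar h_i^\top .$$

**Lemma A.4.** *Suppose $\Delta=O(k)$. There are random matrices $M_s\succ0$ such that $\Phi=\sum\nu(s)\varphi(M_s)$ satisfies $\mathbf E\Phi\le\Delta/N+o(1)$. With probability $1-o(1)$, moreover:*

*(a) $\|\hat S-\bar S\|\le k^{-1/5}$, where $\bar S=Q+\sum\nu(s)K_s[M_s]$;*

*(b) all but $o(d/\log k)$ eigenvalues of $\hat S$ are at least $\frac12k^{-1/20}$.*

*Proof.* Let $P_i=\bar h_iK_{s_i}\bar h_i^\top$, and let $\bar P$ be their average. Both $P_i$ and $\bar h_i\Gamma_i\bar h_i^\top$ have norm at most $T\log k$. Their differences are independent and centered given the labels and the fading. Hence $\mathbf E\|\hat S-Q-\bar P\|\le k^{-1/2+o(1)}$.

Permute the pairs $(s_i,h_i)$ uniformly at random. The labels remain i.i.d., and $\Delta$ does not increase. Let $\Pi$ be the first $q=\lceil\sqrt k\rceil$ pairs, and let $(s',h')$ be the next pair. The average of $P_1,\dots,P_q$ is a function of $\Pi$ and lies within $T\log k/\sqrt q$ of $\bar P$ in $L^2$. So $\mathbf E[\bar P|\Pi]$ is at least as close, and consequently
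$$\mathbf E\big\|\hat S-Q-\mathbf E[P_{q+1}|\Pi]\big\|\le k^{-1/4+o(1)}.\tag{A.1}$$

By exchangeability, the successive terms in the chain rule for $\Delta$ are nondecreasing. Therefore
$$\mathbf E\,D\big(\mathrm{law}(s',h'|\Pi)\,\big\|\,\nu\otimes\mathsf g\big)\le\Delta/(N-q).\tag{A.2}$$
Since the labels are independent,
$$I(s';\Pi)\le\frac{I(s_{>q};h_{\le q}\,|\,s_{\le q})}{N-q}\le\frac{\Delta}{(N-q)\lfloor N/q\rfloor}=O(k^{-1/2}).$$
To see the second inequality, bound the numerator by the mean relative entropy from $\mathsf g^q$ of $h_{\le q}$ given all labels. These relative entropies are equal for $\lfloor N/q\rfloor$ disjoint groups of indices, and they sum to at most $\Delta$. By Pinsker's inequality, the law $\nu_\Pi$ of $s'$ given $\Pi$ is at mean total variation distance $O(k^{-1/4})$ from $\nu$.

Put $\tau=k^{-1/4}$ and
$$M_s=\tau I+\mathbf E\big[x(\bar h')x(\bar h')^\top\,\big|\,\Pi,\ s'=s\big],$$
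with $M_s=I$ if $\nu_\Pi(s)=0$. Then (A.1) gives $\mathbf E\|\hat S-\bar S\|\le k^{-1/4+o(1)}$, and (a) follows.

Apply the variational inequality to $F=\frac12x(\bar h)^\top(I-M_s^{-1})x(\bar h)$. We have $\mathbf E_{\mathsf g}e^F\le\sqrt{\det M_s}+1/k$ and $\sqrt{\det M_s}\ge\tau$. Hence
$$D\big(\mathrm{law}(h'|\Pi,s'=s)\,\|\,\mathsf g\big)\ge\varphi(M_s)-2\tau .$$
Average this using (A.2). Since $\varphi(M_s)=O(\log k)$, replacing $\nu_\Pi$ by $\nu$ costs $o(1)$. This proves the bound on $\mathbf E\Phi$.

In particular, $\Phi\le\log\log k$ with probability $1-o(1)$. Let $A'=\{s:M_s\succeq k^{-1/40}I\}$. Outside $A'$ we have $\varphi(M_s)\ge c\log k$, so $1-\nu(A')\le C\Phi/\log k$. Now $\bar S\succeq k^{-1/40}S'$, where
$$S'=Q+\sum_{s\in A'}\nu(s)K_s[I]\preceq I .$$
By Lemma A.2(c), the number of eigenvalues of $S'$ below $k^{-1/40}$ is at most $Cd\kappa\Phi/\log^2k=o(d/\log k)$. This also bounds the number of eigenvalues of $\bar S$ below $k^{-1/20}$. By (a) and the Hoffman–Wielandt inequality, at most $4dk^{-3/10}$ further eigenvalues of $\hat S$ lie below $\frac12k^{-1/20}$. ∎

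### D. A cluster of packets

Take 21 disjoint discs of radius $c\eta\le1$. Disc $0$ is centered at the origin. For $j=1,\dots,20$, disc $j$ is centered at distance $r_j=k^{j/(20\beta)}$. By (2.1) we may choose $c$ so that
$$1-\eta\le\ell(z-x)/\ell(z)\le2\quad\text{for all $z$ and all $x$ in disc }0 .$$

A *cluster* consists of the typical packet, indexed by $0$, a batch of $k$ packets in disc $0$, and a batch of $m$ packets in each other disc. The outer batches will smooth the interference at scales between the noise and the total power of batch $0$.

For a location $z$, let $\ell_i$ be the attenuation of packet $i$, and let
$$Y_z=\sqrt{\ell_0}\,h_0X_0+\sum_{i\ge1}\sqrt{\ell_i}\,\bar h_iX_i+\text{noise}.$$
Let $I_z$ be the mutual information between $X_0$ and $Y_z$ for given labels and fading coefficients. Put $L'=L+3\log L$.

**Lemma A.5.** *Fix the locations of the packets and a label $s_0\in A_0$. Let the other labels be i.i.d. with law $\nu$, and let $z$ be any function of them. Suppose that, given the labels, the fading coefficients have a joint density at most $e^{L'}$ with respect to the product of the laws $\mathsf g$. Then $\mathbf EI_z\le(1-4\eta)nR$.*

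*Proof.* Let $\Delta_j$ be the relative entropy of batch $j$, as in Subsection C, and let $\Delta_*$ be that of $h_0$. Relative entropy from a product law is superadditive, so $\Delta_*+\sum_j\Delta_j\le L'=O(k)$. Thus Lemma A.4 applies to all the batches.

Reveal all the $y_i$. By Lemma A.3(a), $I_z$ is at most $o(d)$ plus the mean of the conditional information $I^y$. Always $I^y\le\log\lceil e^{nR}\rceil=O(d)$. We may therefore assume that (a) and (b) of Lemma A.4 hold for all batches, at a cost of $o(d)$ in expectation.

*Step 1: choice of batches.* Keep batch $0$, with nominal gain $g_0=\ell(z)$. Keep also the batches with $r_j\ge2(1+|z|)$, with nominal gains $r_j^{-\beta}$. Removing the others can only increase $I^y$. Renumber the retained batches $0,\dots,r$ in their original order, and call their nominal gains $g_j$. By (2.1), the attenuations in batch $j$ are within constant factors of $g_j$, and
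$$g_{j-1}\le Ck^{1/20}g_j,\qquad g_r\le C/k .$$
The last bound holds also when $r=0$.

Subtract the known $y_i$ and multiply by $\Sigma^{-1/2}$. The observation becomes $U_*+\sum_jU_j+Z$, with independent terms
$$U_*=\sqrt{g_0}\,h_0\xi_0,\qquad U_j=\sum_{i\in\text{batch }j}\sqrt{\ell_i}\,\bar h_i\xi_i,\qquad Z\sim\mathcal N(0,k^2Q).$$

*Step 2: a chain of Gaussian comparisons.* Introduce independent vectors $G_j\sim\mathcal N(0,\sigma_j^2I)$ with $\sigma_j^2=k^{7/8}g_j$. For independent $U,U'$, write $\iota(U|U')=I(U;U+U')$. This is the increase in differential entropy when $U$ is added to $U'$. It does not increase when an independent term is added to $U'$.

Starting from $Z+\sum U_j$, add successively $G_r,\dots,G_0$ and $U_*$. The final entropy is at least that of the observation. Hence
$$I^y\le\iota(G_r|Z)+\sum_{j=1}^r\iota(G_{j-1}|U_j+G_j+Z)+\iota(U_*|U_0+G_0+Z).\tag{A.3}$$
The first term is at most $\frac12\sigma_r^2\operatorname{tr}\Sigma=o(d)$.

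The summands of $U_j/\sigma_j$ are $(Ck^{-7/8}T\log k)$-subgaussian. Lemma A.1, with $V=k^{1/8+o(1)}$, shows that $U_j+G_j$ is within relative entropy $dk^{-1/8+o(1)}$ of the matching Gaussian law. Adding $Z$ cannot increase this. Let $S_j=\operatorname{Cov}(U_j+G_j+Z)$. Since Gaussian laws maximize entropy for a given covariance, every independent $U$ satisfies
$$\iota(U|U_j+G_j+Z)\le\tfrac12\log\det(I+S_j^{-1}\operatorname{Cov}U)+o(d).\tag{A.4}$$

For $j\ge1$ we have $S_j\succeq ckg_j\hat S_j+\sigma_j^2I$. By Lemma A.4(b), all but $o(d/\log k)$ eigenvalues of $\sigma_{j-1}^2S_j^{-1}$ are $O(k^{-1/40})$. The others are $O(k^{1/20})$. So each of the at most 20 middle terms of (A.3) is $o(d)$.

*Step 3: the last term.* We have $S_0\succeq(1-\eta)kg_0(\hat S_0+k^{-1/8}I)$. Put
$$\Lambda=\frac{h_0\Gamma_0h_0^\top}{(1-\eta)k},\qquad f(S)=\log\det(I+S^{-1}\Lambda),$$
where $\Gamma_0=\operatorname{Cov}(\xi_0|s_0,y_0)$. By (A.4), the last term of (A.3) is at most $\frac12f(\hat S_0+k^{-1/8}I)+o(d)$.

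On matrices $S\succeq k^{-1/8}I$, the gradient $(S+\Lambda)^{-1}-S^{-1}$ of $f$ has operator norm at most $k^{1/8}$. By Lemma A.4(a), replacing $\hat S_0$ by $\bar S_0$ changes $f$ by at most $dk^{1/8-1/5}=o(d)$. Dropping $k^{-1/8}I$ then only increases $f$. Lemma A.3(b) now gives
$$I^y\le\frac{1+\eta}2\,d\,\Phi_0+\frac{|h_0|^2\operatorname{tr}(S_*^{-1}\Gamma_0)}{2(1-\eta)k}+o(d).$$

*Step 4: averaging.* The matrix $\Gamma_0$ is independent of $h_0$ and has mean $K_{s_0}$. The variational inequality gives $(1-\eta)\mathbf E|h_0|^2\le\Delta_*+\log(1/\eta)$. Using Lemma A.3(a), Lemma A.4 and $d/2\le(1+\eta)n$, we get
$$\mathbf EI_z\le n\Big(\frac{1+\eta}{1-\eta}\Big)^2\,\frac{\Delta_0+\Delta_*}k+o(n)\le\frac{1+5\eta}{1+10\eta}\,nR+o(n).$$
This is at most $(1-4\eta)nR$ for large $\mu$. ∎

### E. Proof of Proposition 3.4

Fix $n$, a code and a placement. When a cluster is present, the signal of a cluster-head at $z$ is a degraded version of $Y_z$. Indeed, given the state, everything omitted from $Y_z$ is independent of $(X_0,Y_z)$. By Fano's inequality there is $\delta=\delta(\eta,R)>0$ such that
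$$e_z\le\delta\quad\Longrightarrow\quad I_z\ge(1-\eta)nR .$$

On the event $|h_0|^2\le2L$ all gains in $Y_z$ are bounded. There $I_z$ is uniformly continuous in the codebooks. Rounding the codewords toward zero on a fine enough grid thus changes $I_z$ by at most $\eta nR$, and leaves finitely many labels. We apply Subsections B–D to the rounded code and put
$$F_z=\{I_z\ge(1-2\eta)nR\}.$$

Let $\mathcal C$ be the following event. The typical label lies in $A_0$. Among the other packets of its block with labels in $A$, exactly $k$ are in disc $0$ and exactly $m$ are in each other disc.

These counts are independent Poisson variables with means between $c\pi(A)=k^{-o(1)}$ and $C$. Hence
$$\mathbf P(\mathcal C)\ge\exp\big(-(1+20\eta+o(1))\,k\log k\big).\tag{A.5}$$
Condition on $\mathcal C$, on $s_0$ and on the locations of the cluster. The other labels of the cluster are then i.i.d. with law $\nu$.

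Call these labels *bad* if, for some $z$, the probability of $F_z$ under Rayleigh fading exceeds $e^{-L'}$. For bad labels choose such a $z$ and condition the fading on $F_z$. For other labels take $z=0$ and leave the fading unchanged. Lemma A.5 gives
$$(1-2\eta)\,\mathbf P(\text{bad})\le1-4\eta .$$
So the labels are not bad with probability at least $2\eta$.

Suppose they are not bad. The placement is independent of the cluster, so the mean number of cluster-heads with $|z|\le L$ and $e_z\le\delta$ is at most
$$CL^2\mu\,(e^{-L'}+e^{-2L})=o(1).$$
For $|z|>L$ we use the bound $n|h_0|^2\ell(z)/W$ on the mutual information. It shows that $e_z\le\delta$ has probability at most $e^{-c|z|^\beta}$. The mean number of such cluster-heads is at most $\mu\int_{|z|>L}e^{-c|z|^\beta}dz=o(1)$.

Thus, with conditional probability at least $1/2$, every cluster-head has $e_z>\delta$. We conclude that
$$\mathbf E\big[\inf_ze_z\big]\ge\delta\,\eta\,\mathbf P(\mathcal C).$$
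The bound (A.5) is uniform in $n$, the code and the placement. Therefore
$$\limsup_{\mu\to\infty}\frac{\log(1/\varepsilon^*(\mu,R))}{L\log L}\le\frac{(1+20\eta)(1+10\eta)}R .$$
Letting $\eta\downarrow0$ completes the proof. ∎
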